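\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathbf{1}}

\title{\bf A last-exit proof of coverage for online multi-step conformal
inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the coverage guarantee of Wang and Hyndman for
online conformal inference with $h$-step-ahead forecasts. The guarantee says
that, after $n$ forecasts, the number of misses in each tail differs from its
nominal value $\alpha n$ by at most $c\,g(n)+h$, where $c\,g(n)$ is the level
at which the error integrator saturates. The existing proof, like that of the
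one-step result it extends, is an induction with a case distinction. We look
instead at a single time, the last forecast origin at which the cumulative
error did not exceed $c\,g(n)$. At most $h$ forecasts were then awaiting their
outcomes, and all later forecasts cover. Each side of the bound thus follows
from a chain of three inequalities, with no induction, no cases and no
auxiliary result. The argument applies directly to arbitrary baselines,
nonlinear integrators and unbounded scores, under the original assumptions. It
gives the delay terms $h(1-\alpha)$ above and $h\alpha$ below, and we show that
neither can be reduced.
\end{abstract}

\section{Introduction}\label{sec-intro}

Conformal prediction \citep{vovk2005} turns the output of any forecasting model
into prediction sets, which attain a prescribed coverage probability when the
data are exchangeable. Time series rarely are. A common response is to ask for
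the right \emph{frequency} of coverage along every realized path, and to obtain
it by feeding past errors back into the sets.

One line of work does this when each outcome is seen before the next forecast
is made. Adaptive conformal inference \citep[ACI,][]{gibbs2021} moves a working
miscoverage level after every observation. Conformal PID control
\citep{angelopoulos2023} sets the score threshold to a baseline plus a possibly
nonlinear function of the cumulative coverage error. Both guarantees rest on
the same observation: a large enough cumulative error forces the outcome of the
next forecast. \citet[Proposition~2]{angelopoulos2023} turn this observation
into a finite-sample bound by an induction with two cases.

A second line allows the feedback to arrive late. \citet{szabadvary2024} runs
ACI separately at each forecast horizon, \citet{ding2025} calibrate several
quantiles at once under a constant delay, and \citet{elhalabi2026} study a
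delayed recursion that splits into interleaved copies of ACI. Variable delays
are treated by \citet[Appendix~B.2.6]{tu2026}, by
\citet[Appendix~B.2]{overman2026}, who bound an augmented state that includes
the unrevealed losses, by \citet{wangsimeone2026}, and by
\citet[Proposition~9]{wangzhou2026}, who also allow grouped feedback. These
results concern gradient-type updates, in which each observed error moves a
state variable by a multiple of that error.

The general PID controller under delayed feedback is analyzed by
\citet{wanghyndman2024}. Their main theoretical result is a finite-sample
coverage bound for multi-step conformal PID control (MPID) and autocorrelated
multi-step conformal prediction (AcMCP). It allows any baseline, any saturating
integrator, and a saturation level that grows with time. They prove it for a
zero baseline by strong induction (their Proposition~3), add the baseline by a
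change of variables (Corollary~2), and combine two tails (Corollary~3). We know
of no other proof in this generality.

Our contribution has three parts. First, we prove the single-tail bound,
baseline included, by looking at the last origin at which the cumulative error
was at or below a fixed level. This removes the induction, its base cases and
its case distinction, also when $h=1$. Second, we deduce the remaining coverage
statements of \citet{wanghyndman2024}, with constants that are never larger.
Third, we show that the resulting delay terms are best possible.

Looking back to the last time a process was below a level is an old device. It
is the busy-period argument of queueing theory \citep[see, for
example,][]{loynes1962,cruz1991}, and what we offer is its application to this
theorem. We have not compared it with every proof in the papers on
gradient-type updates cited above, and claim no priority for that special case.
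The passage from the single-tail bound to its corollaries follows
\citet{angelopoulos2023} and \citet{wanghyndman2024}; it is written out so that
no outside result is needed.

\section{Online calibration with delayed feedback}\label{sec-setup}

\textbf{Scores and thresholds.} Fix a horizon $h\geq1$ and a target
$\alpha\in(0,1)$. At each origin $t\geq1$, a threshold
$q_{t+h|t}\in[-\infty,\infty]$ is issued for a real score $s_{t+h|t}$, which is
observed at time $t+h$. Put $\err_{t+h|t}=\ind\{s_{t+h|t}>q_{t+h|t}\}$. The
forecast \emph{misses} if this indicator is one and \emph{covers} otherwise.
Nothing is assumed to be random, so all results hold path by path.

\textbf{Cumulative error.} The feedback available at time $t$ is
\[
E_t=\sum_{i=h+1}^{t}(\err_{i|i-h}-\alpha),
\]
with $E_t=0$ for $t\leq h$. In one step, $E_t$ rises by at most $1-\alpha$ and
falls by at most $\alpha$.

\textbf{The update.} The thresholds issued at origins $t\leq h$, before any
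feedback has arrived, may be arbitrary. For $t>h$,
\begin{equation}\label{eq-update}
q_{t+h|t}=\hat q_{t+h|t}+r_t(E_t),
\end{equation}
where $\hat q_{t+h|t}$ is a real \emph{baseline}, and the \emph{integrator}
$r_t:\mathbb R\to[-\infty,\infty]$ satisfies the saturation condition
\begin{equation}\label{eq-saturation}
x\geq c\,g(t-h)\ \Longrightarrow\ r_t(x)\geq b,
\qquad
x\leq-c\,g(t-h)\ \Longrightarrow\ r_t(x)\leq-b.
\end{equation}
Here $b\in(0,\infty]$, $c>0$, and $g$ is \emph{admissible}: it is nonnegative
and nondecreasing, and $g(n)/n\to0$. Both MPID and AcMCP have this form. Their
baseline is a quantile-tracking state plus a forecast of the score, and they
differ in how that forecast is made. The forecast-error expansions with which
\citet{wanghyndman2024} motivate their choice play no part in the coverage
guarantee, and we do not revisit them.

\textbf{Two-sided intervals.} Given a point forecast $\hat y_{t+h|t}$ of
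$y_{t+h}$, the update is run twice, on the scores
$s^{\pm}_{t+h|t}=\pm(y_{t+h}-\hat y_{t+h|t})$ with targets $\alpha^{\pm}>0$.
The interval is
\begin{equation}\label{eq-interval}
\hat{\mathcal C}_{t+h|t}
=\bigl\{y\in\mathbb R:\ \hat y_{t+h|t}-q^-_{t+h|t}\leq y\leq
\hat y_{t+h|t}+q^+_{t+h|t}\bigr\}.
\end{equation}
In statements about intervals, a superscript $a\in\{-,+\}$ marks the tail and
$\alpha=\alpha^-+\alpha^+$.

\section{Coverage guarantees by a last-exit argument}\label{sec-cov}

We state the single-tail bound, compare its proof with the inductive one, and
then turn to intervals.

\subsection{Single-tail calibration}\label{sec-single}

\begin{proposition}\label{prp-main}
Suppose that $|s_{t+h|t}-\hat q_{t+h|t}|<b$ for all $t>h$, where
$b\in(0,\infty]$, and that Equations \eqref{eq-update} and
\eqref{eq-saturation} hold with an admissible $g$. Then, for every $T\geq h+1$,
\begin{equation}\label{eq-main}
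-c\,g(T-h)-h\alpha\ \leq\ E_T\ \leq\ c\,g(T-h)+h(1-\alpha).
\end{equation}
In particular,
\begin{equation}\label{eq-rate}
\left|\frac1{T-h}\sum_{t=h+1}^{T}\err_{t|t-h}-\alpha\right|
\leq\frac{c\,g(T-h)+h}{T-h},
\end{equation}
and the miss frequency converges to $\alpha$.
\end{proposition}

\begin{proof}
See Appendix \ref{app-main}.
\end{proof}

Equation \eqref{eq-rate} is Corollary~2 of \citet{wanghyndman2024}, and for a
zero baseline it is their Proposition~3. When $b=\infty$, the scores and
baselines are unrestricted real numbers.

The argument is as follows. Let $K=c\,g(T-h)$, and let $u\leq T-h$ be the last
origin with $E_u\leq K$. The integrator is saturated at all later origins up to
$T-h$, so those forecasts cover, and
\[
E_T\ \leq\ E_{u+h}\ \leq\ E_u+h(1-\alpha)\ \leq\ K+h(1-\alpha).
\]
Each term of the bound belongs to one group of forecasts. Those already
resolved at time $u$ contribute at most $K$, those then pending contribute at
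most $h(1-\alpha)$, and those issued later contribute nothing positive.

Quantile tracking with a constant step is the case of an affine integrator.

\begin{corollary}\label{cor-qt}
Suppose that $|s_{t+h|t}|<b<\infty$ for all $t$. Let $\eta>0$,
$q_{2h|h}\in\mathbb R$, and
$q_{t+h|t}=q_{t+h-1|t-1}+\eta(\err_{t|t-h}-\alpha)$ for $t>h$. Then the
assumptions of Proposition~\ref{prp-main} hold with $g\equiv1$ and
$c=(b+|q_{2h|h}|)/\eta$. Hence, for every $T\geq h+1$,
\[
\left|\frac1{T-h}\sum_{t=h+1}^{T}\err_{t|t-h}-\alpha\right|
\leq\frac{b+|q_{2h|h}|+\eta h}{\eta(T-h)}.
\]
\end{corollary}

\begin{proof}
See Appendix \ref{app-qt}.
\end{proof}

This is Corollary~1 of \citet{wanghyndman2024}. Appendix \ref{app-sharp} shows
that quantile tracking on a constant score sequence can come arbitrarily close
to either side of Equation \eqref{eq-main}. The terms $h(1-\alpha)$ and
$h\alpha$ are therefore best possible for every $h$ and $\alpha$.

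\subsection{Comparison with the inductive proof}\label{sec-compare}

The proof of \citet{wanghyndman2024} carries the bound forward in time. It
first checks the $h$ base cases $T=h+1,\dots,2h$. For larger $T$, it asks
whether $E_{T-h}\geq c\,g(T-2h)$. If so, it steps back one period and invokes
the induction hypothesis; if not, it steps back $h$ periods and bounds the
increments. The level moves as the induction advances, so $g$ has to be
compared at $T-2h$, $T-1-h$ and $T-h$. The lower bound repeats these steps. For
$h=1$, this is the scheme of \citet{angelopoulos2023}.

Two choices make these steps unnecessary. We freeze the level at its final
value $K$, which costs nothing because the bound is stated in terms of $K$. We
then start from the last origin at which $E_t\leq K$, so that nothing needs to
be known about the earlier path, and no hypothesis has to be carried along. The
start-up period needs no separate estimate, because $E_t=0\leq K$ there. The
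quantities $h(1-\alpha)$ and $h\alpha$ also occur inside the inductive proof,
where they are rounded up to $h$. The simplification thus lies in the structure
of the argument, and the better constants are a by-product.

\subsection{Two-sided coverage}\label{sec-two}

For $T\geq h+1$, write $n=T-h$, and define the empirical coverage and the
frequency of crossed endpoints by
\[
\mathrm{Cov}_T=\frac1n\sum_{t=h+1}^{T}\ind\{y_t\in\hat{\mathcal C}_{t|t-h}\},
\qquad
\chi_T=\frac1n\sum_{t=h+1}^{T}\ind\{-q^-_{t|t-h}>q^+_{t|t-h}\}.
\]

\begin{corollary}\label{cor-two}
Form the interval in Equation \eqref{eq-interval} with
$\alpha=\alpha^-+\alpha^+\in(0,1)$. Suppose that each tail $a\in\{-,+\}$
satisfies the assumptions of Proposition~\ref{prp-main}, with its own $b^a$,
$c^a$ and $g^a$, and put $K^a=c^ag^a(n)$. Then, for every $T\geq h+1$,
\begin{equation}\label{eq-two}
-\frac{K^-+K^++h(2-\alpha)}{n}
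\ \leq\ \mathrm{Cov}_T-(1-\alpha)
\ \leq\ \frac{K^-+K^++h\alpha}{n}+\chi_T.
\end{equation}
Consequently, $\liminf_{T\to\infty}\mathrm{Cov}_T\geq1-\alpha$, and
$\mathrm{Cov}_T\to1-\alpha$ if $\chi_T\to0$.
\end{corollary}

\begin{proof}
See Appendix \ref{app-two}.
\end{proof}

With common $c$ and $g$, both fractions in Equation \eqref{eq-two} are at most
$2(c\,g(n)+h)/n$. This gives the two inequalities in Corollary~3 of
\citet{wanghyndman2024}, which is their guarantee for MPID and AcMCP intervals.
Taking the constants of Corollary~\ref{cor-qt} in each tail gives their
Corollary~4. Their bounds for local windows are recovered in Appendix
\ref{app-local}.

\section{Conclusion and discussion}\label{sec-conclusion}

The coverage guarantee for multi-step conformal PID control reduces to one
count. After the last origin at which the cumulative error was at or below the
final saturation level, only the forecasts then pending can still miss, and
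there are at most $h$ of them. This yields the full finite-sample bound, with
optimal delay terms.

The count does not need the delay to be constant. Number the forecasts
$1,\dots,n$ in order of issue, and let $F_j$ be the sum of $\err_i-\alpha$ over
those $i<j$ whose outcomes are known when forecast $j$ is issued. Suppose that
at most $D$ forecasts, including the new one, are unresolved at any time of
issue, and that $F_j>K$ forces $\err_j=0$, for some $K\geq0$. Since $F_1=0$,
there is a last $u\leq n$ with $F_u\leq K$. The forecasts resolved when $u$ is
issued contribute at most $K$, the unresolved ones at most $D(1-\alpha)$, and
the later ones cover. Hence $\sum_{j=1}^n(\err_j-\alpha)\leq K+D(1-\alpha)$.
This is a counterpart, for saturating integrators, of the variable-delay
results cited in Section~\ref{sec-intro}.

Like the original theorem, these bounds concern coverage frequencies at one
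horizon. They give no information about interval width, conditional coverage,
or joint coverage over several horizons.

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023)]{angelopoulos2023}
Angelopoulos, A.~N., Cand\`es, E.~J., and Tibshirani, R.~J. (2023).
Conformal PID control for time series prediction.
\emph{Advances in Neural Information Processing Systems} 36. arXiv:2307.16895.

\bibitem[Cruz(1991)]{cruz1991}
Cruz, R.~L. (1991).
A calculus for network delay, Part I: Network elements in isolation.
\emph{IEEE Transactions on Information Theory} 37(1), 114--131.

\bibitem[Ding et~al.(2025)]{ding2025}
Ding, T., Gibbs, I., and Tibshirani, R.~J. (2025).
Calibrated multi-level quantile forecasting. arXiv:2512.23671.

\bibitem[El~Halabi and Brandt(2026)]{elhalabi2026}
El~Halabi, L. and Brandt, A. (2026).
Adaptive conformal inference under delayed feedback: Coverage guarantees and a
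delay-to-memory diagnostic. arXiv:2609.07251.

\bibitem[Gibbs and Cand\`es(2021)]{gibbs2021}
Gibbs, I. and Cand\`es, E.~J. (2021).
Adaptive conformal inference under distribution shift.
\emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Hallberg~Szabadv\'ary(2024)]{szabadvary2024}
Hallberg~Szabadv\'ary, J. (2024).
Adaptive conformal inference for multi-step ahead time-series forecasting
online. \emph{Proceedings of Machine Learning Research} 230. arXiv:2409.14792.

\bibitem[Loynes(1962)]{loynes1962}
Loynes, R.~M. (1962).
The stability of a queue with non-independent inter-arrival and service times.
\emph{Proceedings of the Cambridge Philosophical Society} 58(3), 497--520.

\bibitem[Overman and Bayati(2026)]{overman2026}
Overman, W. and Bayati, M. (2026).
Calibrating conservatism for scalable oversight. arXiv:2605.28807.

\bibitem[Tu and Giesecke(2026)]{tu2026}
Tu, D. and Giesecke, K. (2026).
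Online conformal prediction for non-exchangeable panel data. arXiv:2605.17705.

\bibitem[Vovk et~al.(2005)]{vovk2005}
Vovk, V., Gammerman, A., and Shafer, G. (2005).
\emph{Algorithmic Learning in a Random World}. Springer.

\bibitem[Wang and Simeone(2026)]{wangsimeone2026}
Wang, B. and Simeone, O. (2026).
Capacity-constrained delayed feedback for online conformal risk control.
arXiv:2611.17059.

\bibitem[Wang et~al.(2026)]{wangzhou2026}
Wang, T., Zhou, T., and Dobriban, E. (2026).
Online conformal prediction methods for sequential loss minimization.
arXiv:2611.38217.

\bibitem[Wang and Hyndman(2024)]{wanghyndman2024}
Wang, X. and Hyndman, R.~J. (2024).
Online conformal inference for multi-step time series forecasting.
arXiv:2410.13115. Statement numbers refer to the version that includes the
two-sided coverage results.

\end{thebibliography}

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
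\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Proof of Proposition \ref{prp-main}}\label{app-main}

\begin{proof}
Put $K=c\,g(T-h)$. Among the origins $1,\dots,T-h$, let $u$ be the last with
$E_u\leq K$, and let $v$ be the last with $E_v\geq-K$. Both exist because
$E_1=0$.

For $u<t\leq T-h$ we have $E_t>K\geq0$, so $t>h$ and $E_t\geq c\,g(t-h)$. By
Equation \eqref{eq-saturation}, $r_t(E_t)\geq b>s_{t+h|t}-\hat q_{t+h|t}$, that
is, $\err_{t+h|t}=0$. Hence
\[
E_T\ \leq\ E_{u+h}\ \leq\ E_u+h(1-\alpha)\ \leq\ K+h(1-\alpha).
\]
In the same way, for $v<t\leq T-h$ we have $E_t<-K$, so
$r_t(E_t)\leq-b<s_{t+h|t}-\hat q_{t+h|t}$ and $\err_{t+h|t}=1$. Hence
\[
E_T\ \geq\ E_{v+h}\ \geq\ E_v-h\alpha\ \geq\ -K-h\alpha.
\]
Division by $T-h$ gives Equation \eqref{eq-rate}, whose right side tends to
zero because $g(n)/n\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor-qt}}\label{app-qt}

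\begin{proof}
The increments sum to $q_{t+h|t}=q_{2h|h}+\eta E_t$ for $t>h$. This is Equation
\eqref{eq-update} with a zero baseline and $r_t(x)=q_{2h|h}+\eta x$. Since
$\eta c=b+|q_{2h|h}|$, Equation \eqref{eq-saturation} holds with $g\equiv1$,
and the stated bound is Equation \eqref{eq-rate}.
\end{proof}

\subsection{Proof of Corollary \ref{cor-two}}\label{app-two}

\begin{proof}
Let $N$ count the times $t\in\{h+1,\dots,T\}$ at which both tails miss. At such
a time, $q^+_{t|t-h}<y_t-\hat y_{t|t-h}<-q^-_{t|t-h}$, so
$0\leq N\leq n\chi_T$. Tail $a$ misses $n\alpha^a+E^a_T$ times, and the
interval fails exactly when some tail misses. By inclusion--exclusion,
\begin{equation}\label{eq-count}
n\bigl(\mathrm{Cov}_T-(1-\alpha)\bigr)=N-E_T^--E_T^+.
\end{equation}
Inserting $-K^a-h\alpha^a\leq E^a_T\leq K^a+h(1-\alpha^a)$ gives Equation
\eqref{eq-two}. The limits follow from $K^a/n\to0$.
\end{proof}

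\subsection{Local coverage}\label{app-local}

Under the assumptions of Proposition~\ref{prp-main}, put $K_h=0$ and
$K_t=c\,g(t-h)$ for $t>h$. Then $-K_t-h\alpha\leq E_t\leq K_t+h(1-\alpha)$ for
all $t\geq h$. For integers $j\geq h$ and $m\geq1$, subtracting the bounds at
$j$ from those at $j+m$ gives
\[
\left|\frac1m\sum_{t=j+1}^{j+m}\err_{t|t-h}-\alpha\right|
=\frac{|E_{j+m}-E_j|}{m}
\leq\delta_{j,m}:=\frac{K_{j+m}+K_j+h}{m}.
\]
The corresponding bound of \citet{wanghyndman2024} is the same for $j=h$, and
has $2h$ in place of $h$ for $j>h$. For intervals whose tails share $c$ and
$g$, apply the count in Equation \eqref{eq-count} to the window
$\{j+1,\dots,j+m\}$. The coverage in the window is then at least
$1-\alpha-2\delta_{j,m}$, and at most $1-\alpha+2\delta_{j,m}$ plus the
frequency of crossed endpoints in the window.

\subsection{Sharpness of the delay terms}\label{app-sharp}

Fix $h$, $\alpha$, an integer $m\geq0$ and $\epsilon>0$. Take $b=1$,
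$g\equiv1$, a zero baseline, and $q_{t+h|t}=E_t/c$ at every origin. This is
quantile tracking with step $1/c$. Let $T=m+2h$. At each origin $t\leq T-h$,
the sum $E_t$ has at most $m$ terms, so
\[
-m\alpha/c\ \leq\ q_{t+h|t}\ \leq\ m(1-\alpha)/c.
\]
For the upper bound, let $c=m(1-\alpha)+\epsilon$, and let all scores equal a
number strictly between $m(1-\alpha)/c$ and $1$. All $m+h$ forecasts miss, so
\[
E_T=(m+h)(1-\alpha)=c+h(1-\alpha)-\epsilon.
\]
For the lower bound, let $c=m\alpha+\epsilon$, and let all scores equal
$-m\alpha/c\in(-1,0]$. All $m+h$ forecasts cover, so
\[
E_T=-(m+h)\alpha=-c-h\alpha+\epsilon.
\]
Since $\epsilon$ and $m$ are arbitrary, neither delay term in Equation
\eqref{eq-main} can be replaced by a smaller quantity depending only on $h$ and
$\alpha$, even if $c$ is required to be large.

\end{document}
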